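\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\mathfrak c}
\newcommand{\G}{\mathbf\Psi}
\newcommand{\hG}{\widehat{\mathbf\Psi}}
\newcommand{\hE}{\widehat{\mathbf E}}
\newcommand{\hM}{\widehat{\mathcal M}_N}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{trace}

\begin{document}
\title[A fourth moment proof of an oracle inequality]{On a Fourth Moment Proof of an Oracle Inequality for Jump Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Halconruy and Marie proved an oracle inequality for an adaptive least squares estimator of the drift of a jump diffusion observed through independent copies. This note gives a short proof of it, in which a fourth moment computation replaces both the Bernstein inequality for jump martingales and the chaining argument. The estimator and the bound are unchanged. The jumps only need a finite fourth moment, and the condition on the penalty constant is explicit.
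\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{s_intro}
Let $Z$ be a compound Poisson process on $[0,T]$ with intensity $\lambda>0$ and jumps distributed as a random variable $\zeta$ with $\E(\zeta^4)<\infty$. Let $\mathfrak Z_t:=Z_t-\lambda\E(\zeta)t$, and let $B$ be a Brownian motion independent of $Z$. We observe $N$ independent copies $X^1,\dots,X^N$ of the solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dB_s+\int_0^t\gamma(X_{s^-})d\mathfrak Z_s\ ;\ t\in[0,T],
\end{equation}
where $b,\sigma,\gamma$ are Lipschitz continuous and $\sigma,\gamma$ are bounded. The noise driving $X^i$ is denoted by $(B^i,\mathfrak Z^i)$. The goal is to estimate $b$ on an interval $I$.

For continuous diffusions, Comte and Genon-Catalot (2020) studied a projection least squares estimator whose dimension is selected in a random collection. Halconruy and Marie (2024), called HM below, extended it to Equation (\ref{sde}). Their main result (HM, Theorem 2) is an oracle inequality for sub-exponential jumps. As in Schmisser (2014) for one ergodic path, the proof builds an exponential martingale, derives a Bernstein inequality from it, and then appeals to the $\mathbb L^2$-$\mathbb L^\infty$ chaining technique (see Comte (2001)). The control of the random collection is imported from Comte and Genon-Catalot (2020), who use the matrix Chernoff and matrix Bernstein inequalities of Tropp (2012). In related problems, the usual alternatives to chaining are Talagrand type inequalities (see Huang (2026) for a recent example in drift estimation) and the moment inequality for empirical processes of Baraud (2000).

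Our proof needs no general inequality on suprema of processes. It rests on two observations.
\begin{enumerate}
\item The supremum to be controlled is the squared Euclidean norm of a sum of $N$ i.i.d. vectors, one for each path. Once the square is expanded, the variance of the diagonal part and the fourth moment of the off-diagonal part are enough. Indeed, the supremum increases with the dimension, so only a geometric sequence of dimensions has to be examined.
\item The random collection is an interval of integers starting at $1$. To locate it, one lower bound on one Gram matrix and one scalar Chernoff bound are enough.
\end{enumerate}
No lemma of HM is used. Apart from the It\^o isometry, the only results quoted are the textbook inequalities (\ref{kunita}) and (\ref{golden}) below.

The individual devices are classical. That moment conditions can suffice for model selection was shown in regression by Baraud (2000). The reduction of a squared supremum to a degenerate $U$-statistic is used in density estimation (see Lerasle (2012)). The martingale treatment of such a statistic is as in Hall (1984), and the fourth moment bound that we prove is of Rosenthal type (see Gin\'e et al. (2000) for general ones). Lemma \ref{l_gram} is proved by the method of Ahlswede and Winter (2002). The comparison of penalized contrasts is the standard one (see Barron et al. (1999)), and the splitting of the risk along a likely event follows Comte and Genon-Catalot (2020) and HM. Our contribution is to show that these elementary means give the whole theorem, with no logarithmic loss.

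Section \ref{s_estimator} recalls the estimator. The two theorems of HM are stated in Section \ref{s_risk} (fixed dimension) and Section \ref{s_selection} (oracle inequality). Appendix \ref{s_proofs} contains the proofs.

\medskip\noindent
\textbf{Notations and basic inequalities:}
\begin{itemize}
\item $n:=NT$ is assumed to exceed $1$, and $N_T:=\lfloor n\rfloor+1\leqslant2n$. Since $N$ is an integer, $1/\log n$ is bounded by a constant depending only on $T$.
\item $v:=\|\sigma\|_\infty^2+\lambda\E(\zeta^2)\|\gamma\|_\infty^2$ and $b_I:=b\mathbf 1_I$.
\item $|.|$ is the Euclidean norm, $^*$ the transposition, $\mathbf I$ the identity matrix and $\preceq$ the usual order on symmetric matrices. If $\mathbf A$ is singular, $\|\mathbf A^{-1}\|_{\rm op}:=\infty$.
\item $\cc$ is a finite constant which may change from line to line. It may depend on $T$, on the model and on the tuning constants, but never on $N$ or on a dimension.
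\item (Burkholder-Davis-Gundy and Kunita inequalities; see Applebaum (2009), Section 4.4, in particular Theorem 4.4.23.) For $Y=B$ or $Y=\mathfrak Z$, and any bounded real predictable process $H$,
\begin{equation}\label{kunita}
\E\left[\left(\int_0^TH_sdY_s\right)^4\right]\leqslant
\cc\,\E\left[\left(\int_0^TH_s^2ds\right)^2+\int_0^TH_s^4ds\right].
\end{equation}
\item (Golden-Thompson inequality; see Bhatia (1997), Section IX.3.) For real symmetric matrices $\mathbf A,\mathbf A'$ of the same size,
\begin{equation}\label{golden}
\tr(e^{\mathbf A+\mathbf A'})\leqslant\tr(e^{\mathbf A}e^{\mathbf A'}).
\end{equation}
\end{itemize}

\section{The projection least squares estimator}\label{s_estimator}
\subsection{The objective function}
As in HM, the probability measure $T^{-1}\int_0^T\Prob(X_s\in dx)ds$ is supposed to have a density $f_T$ with $\int b^4f_T<\infty$. The scalar product of $\mathbb L^2(f_T(x)dx)$ is written $\langle.,.\rangle_{f_T}$. It is the expectation of
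\[
\langle g,h\rangle_N:=\frac1n\sum_{i=1}^N\int_0^Tg(X_s^i)h(X_s^i)ds.
\]
The associated seminorms are $\|.\|_{f_T}$ and $\|.\|_N$. Jensen's inequality gives $\E(\|b_I\|_N^4)\leqslant\int b^4f_T$.

Let $\varphi_1,\dots,\varphi_{N_T}$ be continuous on $I$, orthonormal in $\mathbb L^2(I,dx)$, and extended by $0$ outside $I$. For $m\leqslant N_T$, put
\[
\mathcal S_m:={\rm span}\{\varphi_1,\dots,\varphi_m\},\quad
\Phi_m:=(\varphi_1,\dots,\varphi_m)^*,\quad
L(m):=1\vee\sup_I|\Phi_m|^2.
\]
The assumptions below make $L(m)$ finite for every $m$ under consideration. The objective function is
\[
\gamma_N(\tau):=\|\tau\|_N^2-\frac2n\sum_{i=1}^N\int_0^T\tau(X_{s^-}^i)dX_s^i\ ;\ \tau\in\mathcal S_m.
\]
With a bounded Borel function $h:\R\to\R^d$, we associate the centered i.i.d. vectors
\[
\xi_i(h):=\frac1{\sqrt T}\int_0^Th(X_{s^-}^i)\big(\sigma(X_s^i)dB_s^i+\gamma(X_{s^-}^i)d\mathfrak Z_s^i\big),
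\]
their partial sums $V_k(h):=\xi_1(h)+\dots+\xi_k(h)$, and $\nu_N(h):=V_N(h)/(N\sqrt T)$. By Equation (\ref{sde}),
\begin{equation}\label{contrast}
\gamma_N(\tau)=\|\tau-b_I\|_N^2-\|b_I\|_N^2-2\nu_N(\tau).
\end{equation}

\subsection{The estimator and the Gram matrices}
Put $\hG_m:=(\langle\varphi_j,\varphi_k\rangle_N)_{j,k\leqslant m}$, $\G_m:=\E(\hG_m)$ and $\hE_m:=\nu_N(\Phi_m)$. The smallest eigenvalues of the two matrices are
\[
\widehat\ell_m:=1/\|\hG_m^{-1}\|_{\rm op}\quad{\rm and}\quad\ell_m:=1/\|\G_m^{-1}\|_{\rm op}.
\]
They are the minima of $\|\tau\|_N^2$ and of $\|\tau\|_{f_T}^2$ over $\{\tau\in\mathcal S_m:\int\tau^2=1\}$, so both are nonincreasing in $m$.

Suppose that $\widehat\ell_m>0$. Then $\gamma_N$ has a unique minimizer $\widehat b_m$ on $\mathcal S_m$, and $\gamma_N(\widehat b_m)=-\|\widehat b_m\|_N^2$. By (\ref{contrast}), $\widehat b_m$ is the $\langle.,.\rangle_N$-orthogonal projection of $b_I$ on $\mathcal S_m$ plus the function $\hE_m^*\hG_m^{-1}\Phi_m$. So, by Pythagoras' theorem,
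\begin{equation}\label{pythagoras}
\|\widehat b_m-b_I\|_N^2=\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_N^2+\hE_m^*\hG_m^{-1}\hE_m
\leqslant\|b_I\|_N^2+\frac{|\hE_m|^2}{\widehat\ell_m}.
\end{equation}
When $\ell_m>0$, the components of $\psi_m:=\G_m^{-1/2}\Phi_m$ form a $\langle.,.\rangle_{f_T}$-orthonormal basis of $\mathcal S_m$, and
\[
|\psi_m|^2\leqslant K_m:=L(m)/\ell_m.
\]
The size of the noise on $\mathcal S_m$ is then measured by
\begin{equation}\label{def_W}
W_m:=\frac{|V_N(\psi_m)|^2}N=n\,\hE_m^*\G_m^{-1}\hE_m
=n\sup_{\tau\in\mathcal S_m,\ \|\tau\|_{f_T}=1}\nu_N(\tau)^2.
\end{equation}
The last expression shows that $W_m$ is nondecreasing in $m$. Stochastic calculus enters the proofs only through the next lemma.

\begin{lemma}\label{l_moments}
Let $h:\R\to\R^d$ be a Borel function with $|h|^2\leqslant K$, and let $w:=\int|h|^2f_T$. For every $k\leqslant N$,
\[
\E(|\xi_1(h)|^2)\leqslant vw,\quad
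\E(|\xi_1(h)|^4)\leqslant\cc Kw,\quad
\E(|V_k(h)|^4)\leqslant\cc(NKw+N^2w^2),
\]
where $\cc$ depends neither on $h$ nor on $d$. In particular, $\E(|\hE_m|^4)\leqslant\cc L(m)^2/N^2$ and $\E(W_m)\leqslant vm$.
\end{lemma}

\section{Risk bound for a fixed dimension}\label{s_risk}
Let $\cc_T:=(3\log(3/2)-1)/(8T)$. Only the inequality $T\cc_T<1/36$ matters below. The truncated estimator $\widetilde b_m$ equals $\widehat b_m$ on the event
\[
\Lambda_m:=\left\{L(m)(\|\hG_m^{-1}\|_{\rm op}\vee1)\leqslant\cc_T\frac n{\log n}\right\}
\]
and $0$ elsewhere. The dimension is subject to the condition of HM, which goes back to Cohen et al. (2013).

\begin{assumption}\label{a_stability}
$\displaystyle L(m)(\|\G_m^{-1}\|_{\rm op}\vee1)\leqslant\frac{\cc_T}2\cdot\frac n{\log n}$.
\end{assumption}

\begin{theorem}\label{t_risk}
If $m$ satisfies Assumption \ref{a_stability}, then
\[
\E(\|\widetilde b_m-b_I\|_N^2)\leqslant\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\frac{2vm}{NT}+\frac{\cc}N.
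\]
\end{theorem}

This is Theorem 1 of HM, whose proof also uses $\E(\zeta^4)<\infty$ (see their Lemma 2).

\section{Model selection}\label{s_selection}
The spaces $\mathcal S_m$ are nested by construction, and a single assumption on the basis is needed.

\begin{assumption}\label{a_basis}
$L(m)\leqslant\cc_\varphi^2m$ for every $m\leqslant N_T$, where $\cc_\varphi\geqslant1$ does not depend on $N$.
\end{assumption}

Fix any constant $\mathfrak d_T\in(0,\cc_T/2]$, and consider the collections
\begin{align*}
\hM&:=\left\{m\in\{1,\dots,N_T\}:\cc_\varphi^2m(\|\hG_m^{-1}\|_{\rm op}^2\vee1)\leqslant\mathfrak d_T\frac n{\log n}\right\},\\
\mathcal M_N&:=\left\{m\in\{1,\dots,N_T\}:\cc_\varphi^2m(\|\G_m^{-1}\|_{\rm op}^2\vee1)\leqslant\frac{\mathfrak d_T}4\cdot\frac n{\log n}\right\}.
\end{align*}
The selected dimension is
\[
\widehat m\in\arg\min_{m\in\hM}\{-\|\widehat b_m\|_N^2+\pen(m)\}
\quad{\rm with}\quad\pen(m):=\cc_{\rm cal}\frac m{NT}.
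\]
By convention, $\widehat b_{\widehat m}:=0$ if $\hM$ is empty, and $\min\emptyset:=\infty$.

\begin{theorem}\label{t_oracle}
If Assumption \ref{a_basis} holds and $\cc_{\rm cal}>2v$, then
\[
\E(\|\widehat b_{\widehat m}-b_I\|_N^2)\leqslant
\cc\left[\min_{m\in\mathcal M_N}\left\{\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\frac m{NT}\right\}+\frac1N\right].
\]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item Theorem 2 of HM is the case where the jumps are sub-exponential (so that $\E(\zeta^4)<\infty$), $f_T$ is bounded, and
\[
\mathfrak d_T=\min\left\{\frac{\cc_T}2,\frac1{64\cc_\varphi^2T(\|f_T\|_\infty+\sqrt{\cc_T/2}/(3\cc_\varphi))}\right\}.
\]
Here $\mathfrak d_T=\cc_T/2$ is also allowed, and then $\hM$ does not involve the unknown $\|f_T\|_\infty$.

\item HM leave $\cc_{\rm cal}$ as a constant to calibrate. As usual, it has to be large enough (compare Comte and Marie (2022), Theorem 2), because the inequality can fail when $\cc_{\rm cal}<v$.

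To see this, take $b=0$, nonzero constants $\sigma$ and $\gamma$, and the trigonometric basis of $[0,1]$. Then $f_T$ is positive and bounded, and the right-hand side in Theorem \ref{t_oracle} is $O(1/N)$. Fix $m$ and let $N\to\infty$. By the law of large numbers and the central limit theorem, $\Prob(m\in\hM)\to1$ and $n\|\widehat b_m\|_N^2$ converges in distribution to $v\chi^2(m)$. Since $\|\widehat b_{\widehat m}\|_N^2\geqslant(\|\widehat b_m\|_N^2-\pen(m))_+$ when $m\in\hM$, Fatou's lemma gives $\liminf n\E(\|\widehat b_{\widehat m}\|_N^2)\geqslant(v-\cc_{\rm cal})m$, and $m$ is arbitrary.

We make no claim for $v\leqslant\cc_{\rm cal}\leqslant2v$. For comparison, $\E(W_m)=vm$ in this example, and the proof in HM (see their Lemma 6) compares $W_m$ with $\cc_{\rm cal}m/8$.
\end{enumerate}

\appendix
\section{Proofs}\label{s_proofs}
\subsection{Proof of Lemma \ref{l_moments}}
The It\^o isometry gives
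\[
\E(|\xi_1(h)|^2)=\int|h|^2(\sigma^2+\lambda\E(\zeta^2)\gamma^2)f_T\leqslant vw.
\]
For $u\in\R^d$, Inequality (\ref{kunita}) and the Cauchy-Schwarz inequality give $\E[(u^*\xi_1(h))^4]\leqslant\cc\int(u^*h)^4f_T$. Integrate in $u$ against the standard Gaussian measure, under which $(u^*x)^4$ has mean $3|x|^4$. This yields $\E(|\xi_1(h)|^4)\leqslant\cc\int|h|^4f_T\leqslant\cc Kw$. Finally, in the expansion of $|V_k(h)|^4$, a term in which some index appears exactly once has mean zero. Hence
\[
\E(|V_k(h)|^4)\leqslant k\E(|\xi_1(h)|^4)+3k^2\E(|\xi_1(h)|^2)^2.
\]
For the last two claims, take $h=\Phi_m$, for which $w\leqslant L(m)$, and $h=\psi_m$, for which $w=m$.\hfill$\Box$

\subsection{Proof of Theorem \ref{t_risk}}
Both theorems use the following one-sided comparison of the two norms.

\begin{lemma}\label{l_gram}
If $\ell_m>0$ and $K_m\leqslant N/(36\log n)$, then the event
\[
\Omega_m:=\{\G_m\preceq2\hG_m\}=\{\|\tau\|_{f_T}^2\leqslant2\|\tau\|_N^2\textrm{ for all }\tau\in\mathcal S_m\}
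\]
satisfies $\Prob(\Omega_m^c)\leqslant2n^{-3}$.
\end{lemma}

\subsubsection{Steps of the proof}
Since $T\cc_T<1/36$, Lemma \ref{l_gram} applies under Assumption \ref{a_stability}.
\begin{itemize}
\item\textbf{Bound on $\Omega_m$.} On this event $\hG_m^{-1}\preceq2\G_m^{-1}$. So $\Lambda_m$ holds, and $\hE_m^*\hG_m^{-1}\hE_m\leqslant2W_m/n$. By (\ref{pythagoras}) and Lemma \ref{l_moments},
\[
\E(\|\widetilde b_m-b_I\|_N^2\mathbf 1_{\Omega_m})\leqslant\min_{\tau\in\mathcal S_m}\|\tau-b_I\|_{f_T}^2+\frac{2vm}n.
\]
\item\textbf{Bound on $\Omega_m^c$.} By (\ref{pythagoras}) and the definition of $\Lambda_m$, one always has
\[
\|\widetilde b_m-b_I\|_N^2\leqslant\|b_I\|_N^2+\cc N|\hE_m|^2/L(m).
\]
By Lemma \ref{l_moments}, the right-hand side has second moment at most $\cc$. By the Cauchy-Schwarz inequality, $\Omega_m^c$ contributes at most $\cc n^{-3/2}$ to the risk.\hfill$\Box$
\end{itemize}

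\subsubsection{Proof of Lemma \ref{l_gram}}
Write $K=K_m$. The matrices
\[
\mathbf A_i:=\frac1{KT}\int_0^T\psi_m(X_s^i)\psi_m(X_s^i)^*ds
\]
are i.i.d., with $0\preceq\mathbf A_i\preceq\mathbf I$ and $\E(\mathbf A_i)=\mathbf I/K$. Since $e^{-x}\leqslant1-5x/8$ on $[0,1]$, we have $\E(e^{-\mathbf A_i})\preceq e^{-5/(8K)}\mathbf I$. Removing one matrix at a time by (\ref{golden}) and independence,
\[
\E[\tr(e^{-\mathbf A_1-\dots-\mathbf A_N})]\leqslant me^{-5N/(8K)}.
\]
On $\Omega_m^c$, the matrix $\sum_i\mathbf A_i=(N/K)\G_m^{-1/2}\hG_m\G_m^{-1/2}$ has an eigenvalue below $N/(2K)$, so the trace above exceeds $e^{-N/(2K)}$. By Markov's inequality, $\Prob(\Omega_m^c)\leqslant me^{-N/(8K)}\leqslant2n\cdot n^{-9/2}$.\hfill$\Box$

\subsection{Proof of Theorem \ref{t_oracle}}
The next lemma takes the place of the Bernstein inequality and of the chaining.

\begin{lemma}\label{l_max}
Let $M\leqslant N_T$ and $a>0$ be such that $\ell_M>0$ and $K_m\leqslant a\sqrt{mN}$ for every $m\leqslant M$. For every $\kappa>v$,
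\[
\E\left[\max_{m\leqslant M}(W_m-\kappa m)_+\right]\leqslant\cc,
\]
where $\cc$ depends on $a$ and $\kappa$, but not on $M$ or $N$.
\end{lemma}

\subsubsection{Steps of the proof}
We may assume that $\mathcal M_N\neq\emptyset$. In terms of the increasing sequence $\rho_m:=[\cc_\varphi^2m\log(n)/(\mathfrak d_Tn)]^{1/2}$,
\[
\hM=\{m\leqslant N_T:\rho_m\leqslant\widehat\ell_m\wedge1\}
\quad{\rm and}\quad
\mathcal M_N=\{m\leqslant N_T:2\rho_m\leqslant\ell_m\wedge1\}.
\]
In particular, if $\hM$ contains an index, it contains all the smaller ones. Since $T\mathfrak d_T<1/72$, Assumption \ref{a_basis} gives
\begin{equation}\label{L_rho}
L(m)\leqslant\frac{\rho_m^2N}{72\log n}\ ;\ \forall m\leqslant N_T.
\end{equation}
Let $M$ be the largest $m\leqslant N_T$ such that $\rho_m\leqslant(2\ell_m)\wedge1$. It is deterministic, and $M\geqslant\max\mathcal M_N$. For $m\leqslant M$ we have $\ell_m\geqslant\rho_m/2$, so that $K_m\leqslant\rho_mN/(36\log n)$ by (\ref{L_rho}). This bound is at most $N/(36\log n)$ and at most $\cc\sqrt{mN}$. Thus Lemmas \ref{l_gram} and \ref{l_max} both apply to $M$. Consider the event
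\[
\Xi:=\Omega_M\cap\{M+1\notin\hM\}.
\]
\begin{itemize}
\item\textbf{Bound on $\Prob(\Xi^c)$.} The index $p:=M+1$ can belong to $\hM$ only if $p\leqslant N_T$ and $\rho_p\leqslant1$. In that case $\ell_p<\rho_p/2$ by maximality of $M$. So there is a deterministic $\tau\in\mathcal S_p$ with $\int\tau^2=1$ and $\|\tau\|_{f_T}^2<\rho_p/2$. Put
\[
Y_i:=\frac1{TL(p)}\int_0^T\tau(X_s^i)^2ds\quad{\rm and}\quad r:=\frac{\rho_p}{L(p)}.
\]
The $Y_i$'s are i.i.d. in $[0,1]$ with mean at most $r/2$, and $Nr\geqslant72\log n$ by (\ref{L_rho}). If $p\in\hM$, then $\|\tau\|_N^2\geqslant\rho_p$, that is $\sum_iY_i\geqslant Nr$. Since $e^x\leqslant1+7x/4$ on $[0,1]$,
\[
\Prob(p\in\hM)\leqslant e^{-Nr}(1+7r/8)^N\leqslant e^{-Nr/8}\leqslant n^{-9}.
\]
Together with Lemma \ref{l_gram}, this gives $\Prob(\Xi^c)\leqslant3n^{-3}$.

\item\textbf{Bound on $\Xi^c$.} Every $m\in\hM$ satisfies $\widehat\ell_m\geqslant\rho_1$, and $1/\rho_1\leqslant\cc\sqrt n$. So, by (\ref{pythagoras}),
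\[
\|\widehat b_{\widehat m}-b_I\|_N^2\leqslant\|b_I\|_N^2+\cc\sqrt n\,|\hE_{N_T}|^2,
\]
which also holds when $\hM$ is empty. By Lemma \ref{l_moments} and $L(N_T)\leqslant2\cc_\varphi^2n$, the right-hand side has second moment at most $\cc n$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{bad}
\E(\|\widehat b_{\widehat m}-b_I\|_N^2\mathbf 1_{\Xi^c})\leqslant\cc\,(n\cdot n^{-3})^{1/2}=\cc/n.
\end{equation}

\item\textbf{Bound on $\Xi$.} Choose $\kappa\in(v,\cc_{\rm cal}/2)$, and put
\[
\theta:=2\kappa/\cc_{\rm cal}\in(0,1)\quad{\rm and}\quad R:=\max_{k\leqslant M}(W_k-\kappa k)_+.
\]
Fix $m\in\mathcal M_N$ and $\tau\in\mathcal S_m$, and work on $\Xi$. There, $\widehat\ell_m\geqslant\ell_m/2\geqslant\rho_m$, so $m\in\hM$. Moreover $\widehat m\leqslant M$. Hence $g:=\widehat b_{\widehat m}-\tau$ belongs to $\mathcal S_k$ with $k:=m\vee\widehat m\leqslant M$, and
\[
\gamma_N(\widehat b_{\widehat m})+\pen(\widehat m)\leqslant\gamma_N(\tau)+\pen(m).
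\]
By (\ref{contrast}) and $\pen(k)\leqslant\pen(m)+\pen(\widehat m)$, it follows that
\[
\|g\|_N^2\leqslant2\|g\|_N\|\tau-b_I\|_N+2\nu_N(g)+2\pen(m)-\pen(k).
\]
By (\ref{def_W}) and the definition of $\Omega_M$, $\nu_N(g)^2\leqslant2\|g\|_N^2W_k/n$, and then
\[
2\nu_N(g)\leqslant\theta\|g\|_N^2+\frac{2W_k}{\theta n}\leqslant\theta\|g\|_N^2+\pen(k)+\frac{2R}{\theta n}.
\]
The terms $\pen(k)$ cancel:
\[
(1-\theta)\|g\|_N^2\leqslant2\|g\|_N\|\tau-b_I\|_N+2\pen(m)+\frac{2R}{\theta n}.
\]
So $\|g\|_N^2$, and therefore $\|\widehat b_{\widehat m}-b_I\|_N^2$, is at most $\cc(\|\tau-b_I\|_N^2+(m+R)/n)$. Since $\E(R)\leqslant\cc$ by Lemma \ref{l_max},
\begin{equation}\label{good}
\E(\|\widehat b_{\widehat m}-b_I\|_N^2\mathbf 1_\Xi)\leqslant\cc\left(\|\tau-b_I\|_{f_T}^2+\frac{m+1}n\right).
\end{equation}
\end{itemize}
Add (\ref{bad}) and (\ref{good}), and minimize over $\tau$ and $m$.\hfill$\Box$

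\subsubsection{Proof of Lemma \ref{l_max}}
Choose $\varepsilon>0$ and $q>1$ such that $(v+2\varepsilon)q=\kappa$. Fix $m\leqslant M$, and note that $K_m\leqslant\cc N$ because $m\leqslant2n$. Write $\xi_i=\xi_i(\psi_m)$ and $V_k=V_k(\psi_m)$, with $V_0=0$. Expanding the square in (\ref{def_W}),
\[
W_m=D+\frac{2Q_N}N\quad{\rm with}\quad
D:=\frac1N\sum_{i=1}^N|\xi_i|^2\quad{\rm and}\quad Q_k:=\sum_{i=1}^kV_{i-1}^*\xi_i.
\]
By Lemma \ref{l_moments} with $h=\psi_m$,
\begin{equation}\label{diagonal}
\E(D)\leqslant vm,\quad{\rm var}(D)\leqslant\cc\frac{K_mm}N,\quad
\beta:=\max_{k\leqslant N}\E(|V_k|^4)\leqslant\cc N^2m^2.
\end{equation}

\medskip\noindent
\textbf{Step 1 (the off-diagonal part).} Apply Lemma \ref{l_moments} to $h=u^*\psi_m$, for which $h^2\leqslant K_m|u|^2$ and $w=|u|^2$. It shows that, given $\xi_1,\dots,\xi_{i-1}$, the increment $V_{i-1}^*\xi_i$ has second moment at most $v|V_{i-1}|^2$ and fourth moment at most $\cc N|V_{i-1}|^4$. Its conditional mean is zero. So $(Q_k)$ is a martingale, and $\E(Q_k^4)\leqslant\alpha:=\E(Q_N^4)<\infty$ for $k\leqslant N$. Since $4xy^3\leqslant2x^2y^2+2y^4$,
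\[
(x+y)^4\leqslant x^4+4x^3y+8x^2y^2+3y^4.
\]
Take $x=Q_{i-1}$ and $y=V_{i-1}^*\xi_i$, so that $x^3y$ has mean zero. Summing over $i$ and using the Cauchy-Schwarz inequality,
\[
\alpha\leqslant\sum_{i=1}^N\big[8v\E(Q_{i-1}^2|V_{i-1}|^2)+\cc N\E(|V_{i-1}|^4)\big]
\leqslant8vN\sqrt{\alpha\beta}+\cc N^2\beta.
\]
Thus $\alpha\leqslant\cc N^2\beta$, and (\ref{diagonal}) gives $\E[(2Q_N/N)^4]\leqslant\cc m^2$.

\medskip\noindent
\textbf{Step 2 (one dimension).} For $x\in\R$ and $y>0$, $(x-y)_+$ is bounded by $x^2/y$ and by $x^4/y^3$. So, for every real $t\geqslant m$, (\ref{diagonal}) and Step 1 give
\begin{align}
\E[(W_m-(v+2\varepsilon)t)_+]
&\leqslant\E[(D-\E(D)-\varepsilon t)_+]+\E[(2Q_N/N-\varepsilon t)_+]\nonumber\\
&\leqslant\frac{{\rm var}(D)}{\varepsilon t}+\frac{\cc m^2}{(\varepsilon t)^3}
\leqslant\cc\left(\sqrt{\frac tN}+\frac1t\right),\label{one_dim}
\end{align}
where the last inequality uses $K_m\leqslant a\sqrt{tN}$.

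\medskip\noindent
\textbf{Step 3 (conclusion).} Let $J\geqslant0$ be the least integer with $q^J\geqslant M$, and put $m_j:=\lfloor q^j\rfloor\wedge M$. Given $m\leqslant M$, let $j\in\{0,\dots,J\}$ be the least integer with $q^j\geqslant m$. Then $m\leqslant m_j$ and $q^j\leqslant qm$, so the monotonicity of $(W_m)$ gives
\[
W_m-\kappa m\leqslant W_{m_j}-(v+2\varepsilon)q^j.
\]
Applying (\ref{one_dim}) to each $m_j$ with $t=q^j$,
\[
\E\left[\max_{m\leqslant M}(W_m-\kappa m)_+\right]\leqslant\cc\sum_{j=0}^J\left(\frac{q^{j/2}}{\sqrt N}+q^{-j}\right)\leqslant\cc,
\]
because both sums are geometric and $q^J\leqslant qM\leqslant2qNT$.\hfill$\Box$

\end{document}
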